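# A FANO INEQUALITY FOR IMAGINATION: SHARP LIMITS OF CATEGORICAL WORLD MODELS TRAINED BY SQUARED ERROR ON LOG-PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LeDreamer keeps categorical latents informative with a Gaussian regularizer and predicts them by squared error on log-probabilities. We show that this prediction loss limits what any improvement of the regularizer can achieve. Consider one latent with $C$ codes. Let $I$ be the information its next code carries about the next observation given the model's context, and let $\varepsilon$ be the expected total variation distance between the imagined and real laws of that code. For every environment and every encoder with finite loss, each prior that globally minimizes the population loss satisfies $I\le\varepsilon\log C+5$. This is sharp up to the additive constant, and a version for arbitrary priors adds the logarithm of one plus the excess loss. An optimal prior can imagine exactly only if $I<3$ nats, however large $C$ is. For exactly standard Gaussian logits and $C\to\infty$, we determine the least error of an optimal prior at each value of the loss per code. If, in addition, the context holds $o(C)$ codes and action bits, then in every environment the optimal prior puts mass tending to $1-e^{-1/2}\approx39\%$ on one code of vanishing true probability. Finally, for a fixed encoder with zero regularization cost, we construct tasks on which this error loses almost the entire return.

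## 1 INTRODUCTION

An agent trained in imagination needs two things from its world model. Latent codes must carry information about observations, and imagined codes must be distributed like real ones. DreamerV3 (Hafner et al., 2023) pursues the first with reconstruction and the second with a KL loss. LeDreamer (Anonymous, 2027) replaces both. It applies the SIGReg regularizer (Balestriero & LeCun, 2025) to each block of categorical logits, and it fits the prior by mean squared error on log-probabilities, which we call *log-MSE*.

The theory of LeDreamer concerns the first requirement: representations with zero information pay a positive penalty. Its authors attribute the remaining performance gap to the richness of the representation and propose further regularization. We ask how far that route can go while the dynamics loss stays the same.

Under log-MSE, the two requirements conflict. Unconstrained regression on log-probabilities returns the geometric mean of the possible next posteriors, which sums to less than one whenever they differ. A normalized prior must put the missing mass somewhere. Spreading a fixed amount evenly over $C$ equally likely codes costs order $C$, while putting it on one code costs order $\log^2C$. The optimum therefore invents a likely outcome.

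Our main result turns this mechanism into a lower bound for every encoder with finite loss. At a global optimum of the prior, the imagination error is at least $(I-5)/\log C$, where $I$ is the conditional information in the next code. An example matches the bound up to the constant. We then study encoders that meet the Gaussian target exactly, find the sharp large-$C$ relation between optimal loss and imagination error, and show that the error can reverse a decision. All results concern population objectives. We make no claim about which solution gradient descent finds.

## 2 A CATEGORICAL WORLD MODEL WITH A LOG-MSE PRIOR

**Problem setting.** An encoder maps each observation to $K$ distributions over $C$ codes, and one code is sampled from each. The *context* $H$ consists of the sampled codes and actions of at most $T$ preceding steps. Fix one block. Let $p$ be its posterior at the next observation $O$, and let $Z\sim p$. A *prior* is a positive probability vector $q(H)$. Imagination samples each block independently from its prior.

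**Training objective.** The dynamics loss of LeDreamer (its equation 4) is the sum over blocks of

$$\mathcal L(q)=\mathbb E\,\|\log p-\log q(H)\|_2^2 .$$

A prior is *optimal* if it attains the minimum $\mathcal L^*$ over all functions of $H$, for the given encoder. The *excess loss* is $\Gamma=\mathcal L(q)-\mathcal L^*$.

**Error and information.** The real law of the next code is $a=\mathbb E[p\mid H]$. We study

$$\varepsilon=\mathbb E\,\mathrm{TV}(q,a),\qquad I=I(O;Z\mid H)=\mathbb E\,\mathrm{KL}(p\,\|\,a),$$

the *imagination error* and the *fresh information*. Logarithms are natural. The ratio $I/\log C$ is the conditional version of the normalized mutual information that LeDreamer monitors. The two agree when $O$ is independent of $H$.

## 3 THEORETICAL ANALYSIS

Let $g=\exp\mathbb E[\log p\mid H]$ be the geometric mean of the next posterior, and let $\delta=1-\sum_ig_i\ge0$ be its *deficit*. When no entry of $g$ is large, an optimal prior is close to $g$ with the whole deficit added to its largest entry (Lemma 1). We call this *condensation*. An encoder can avoid it by using few codes or by keeping the deficit small, but both choices limit information.

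**Theorem (information versus imagination; informal).** *For every environment and every encoder with finite loss,*

$$I\le\varepsilon\log C+5\quad\text{for optimal priors},\qquad I\le\varepsilon\log C+\log(1+\Gamma)+18\quad\text{for all priors}.$$

*The coefficients of $\varepsilon\log C$ and $\log(1+\Gamma)$ cannot be lowered. The precise statement is Theorem 4.*

A prior restricted to guessing one code satisfies $I\le\varepsilon\log C+\log2$ by Fano's inequality. The log-MSE optimum may output any distribution, yet it obeys the same limit up to a constant. The second inequality covers imperfect optimization: imagining $I$ nats exactly requires excess loss at least $e^{I-18}-1$.

Using all codes evenly tightens the limit. If the next code is uniform given the context and an optimal prior is exact, the largest possible $I$ is $(\tfrac12+o(1))\log^2C/\sqrt C$, which tends to zero (Corollary 5).

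## 4 EVALUATING IMAGINATION AT THE GAUSSIAN TARGET

Suppose now that SIGReg succeeds completely, so each block of logits has law $\mathcal N(0,I_C)$. Each code then carries at most one nat, too little for the bound above to be informative. A finer analysis shows that condensation still occurs.

Let $C\to\infty$ with $\mathcal L^*/C\to\sigma^2$. The least possible limiting error of an optimal prior is an explicit function $\Psi(\sigma^2)$, positive whenever $\sigma^2>0$ (Theorem 7). For example, $\Psi(0.53)\approx0.12$ and $\Psi(1)=1-e^{-1/2}$. Contexts with $o(C)$ codes and action bits force the last value in every environment, including deterministic ones.

LeDreamer's full context, with $(K,T,C)=(16,24,96)$, is not short in this sense. Its code count is nevertheless large enough for condensation. With $C=96$ and Gaussian logits independent of the context, every optimal prior gives probability above $0.32$ to a code of true probability $1/96$ (Proposition 8).

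These errors can decide a policy. Proposition 9 gives two-action tasks, with a fixed encoder, on which imagination values one action near $1$ although its real value is near $0$. A KL-trained prior with the same encoder chooses correctly.

## 5 COMPARISON WITH EXISTING GUARANTEES

Theorem 3 of Anonymous (2027) bounds the regularization cost of exact collapse. Das & Chaudhari (2026) quantify how weakly SIGReg detects anisotropy. Both concern what the regularizer detects, whereas our main bound holds under any regularizer.

Dinh & Vo (2026) analyze how squared-error JEPAs average incompatible targets, and note that SIGReg does not prevent this. Their predictor is an unconstrained conditional mean. Here normalization makes the problem nonconvex, and its solution concentrates mass. You et al. (2026) show that a model exact on its training distribution can mislead a planner outside it. Our errors occur on the training distribution, at the population optimum.

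The closest mathematical work is on basket options. Bayer et al. (2013) study the same nearest-point problem for a sum of exponentials. In our notation, with $g_i=e^{-\Delta}/C$, they find symmetry breaking at $\Delta=1$ for $C=2$, and local degeneracy of the symmetric solution at $\Delta=1$ for general $C$. Lemma 2 shows that global optimality is lost much earlier, at $\Delta\sim\log C/(2\sqrt C)$. We know of no previous bound relating information to the error of this predictor.

## 6 RELATED WORK

**Losses for soft targets.** Bregman losses are minimized by conditional means (Banerjee et al., 2005), and normalized geometric means are the classical logarithmic opinion pools (Genest & Zidek, 1986). Kim et al. (2021) compare KL with squared error on logits in distillation. This literature makes some bias of log-MSE unsurprising. Our contribution is its sharp size over all encoders.

**Condensation and extremal methods.** Concentration of a constrained sum on one term is familiar from heavy-tailed probability and statistical physics (Evans et al., 2006). We compare forward and reverse KL pointwise, as in Sason & Verdú (2016). Lemma 6 uses the censorship solutions and convex-majorant certificates of Bayesian persuasion (Kolotilin, 2018; Dworczak & Martini, 2019).

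## 7 CONCLUSION

When a prior globally minimizes log-MSE, fresh information beyond a constant forces imagination error, and the rate is sharp. Reaching the Gaussian target does not remove the error. A richer encoder therefore cannot by itself deliver both high fresh information per latent and faithful imagination. That requires a different dynamics loss or a prior that stays away from its optimum.

## A WHY LOG-MSE TRADES INFORMATION AGAINST IMAGINATION

### A.1 SETTING AND ASSUMPTIONS

Throughout, $C\ge2$, $\mathbf u$ is the uniform distribution, $\mathbf e_j$ is the point mass at $j$, and $\|\cdot\|$ is the Euclidean norm. The action set $\mathcal A$ is finite.

**Assumption 1** (Finite loss). $\mathbb E\|\log p\|^2<\infty$.

**Assumption 2** (Replay sampling). Given the observations and actions of a replayed segment, all codes are drawn independently from their posteriors.

For a prior $q$, put $x=\log q-\log g$. Then

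$$\mathcal L(q)=\mathbb E\|\log p-\log g\|^2+\mathbb E\|x\|^2. \tag{1}$$

So a prior is optimal exactly when it minimizes $\|x\|$ at almost every context. Minimizers exist because $\|x\|$ diverges at the boundary of the simplex, and the lexicographically first one is a measurable choice. Jensen's inequality gives $g\le a$ coordinatewise.

### A.2 WHERE THE MISSING MASS GOES

**Intuition.** The cost $\log^2(q_i/g_i)$ becomes concave once $q_i>eg_i$. Two coordinates in that range can always lower their cost by trading mass, so at most one stays there.

**Lemma 1** (Condensation). *Fix a context, and label the codes so that $q_1\ge\dots\ge q_C$. If $q$ minimizes $\|x\|$, then:*

*(i) $x_i=\tau q_i$ for some $\tau\ge0$, $\;g_1=\max_ig_i$, and $x_i\le1$ for $i\ge2$;*

*(ii) $\|x\|\le\log(1+\delta/g_1)\le\log(1/g_1)$;*

*(iii) $\mathrm{TV}(q,\,g+\delta\mathbf e_1)\le\sqrt{eg_1}\,\log(1/g_1)$, and $\mathrm{TV}(q,a)\le\delta$.*

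*Moreover, every prior, optimal or not, satisfies*

$$\mathrm{TV}(q,a)\ge\delta-\|a\|\,\|x\|. \tag{2}$$

*Proof.* (i) The Lagrange condition says that $x_i/q_i$ is a constant $\tau$. It is nonnegative because $\sum q_i\ge\sum g_i$. If $q_i>q_j$ and $g_i<g_j$, swapping $q_i$ and $q_j$ strictly lowers the cost. If $q_i=q_j$, then $x_i=x_j$ and so $g_i=g_j$. Hence $g$ is ordered like $q$.

The second derivative of $\log^2(q_i/g_i)$ is $2(1-x_i)/q_i^2$. If $x_2>1$, then also $x_1>1$, and the second derivative along $\mathbf e_1-\mathbf e_2$ is negative. This contradicts minimality.

(ii) Compare with the prior $g+\delta\mathbf e_1$, and use $g_1+\delta\le1$.

(iii) Since $q\ge g$, the first distance equals

$$\sum_{i\ge2}(q_i-g_i)\le\sum_{i\ge2}q_ix_i\le\sqrt{q_2}\,\|x\|.$$

Now use (ii) and $q_2\le eg_2\le eg_1$. Both $q$ and $a$ dominate $g$, which gives the second claim.

For (2), let $t_i=\min(q_i,a_i)$. If $t_i\ge g_i$, then $t_i-g_i\le t_i\log(t_i/g_i)\le a_i|x_i|$. Otherwise $t_i-g_i\le a_i|x_i|$ is trivial. Summing gives $1-\mathrm{TV}(q,a)\le1-\delta+\|a\|\|x\|$. □

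**Lemma 2** (Symmetric threshold). *Let $g_i=e^{-\Delta}/C$ for all $i$, with $\Delta>0$. A nonuniform minimizer has $x_2=\dots=x_C=y$, where*

$$y<1<x_1,\qquad y-\log y=x_1-\log x_1. \tag{3}$$

*If $\Delta\le\Delta_C:=\frac{\log C}{2(\sqrt C-1)}$, then $\mathbf u$ is the unique minimizer. If $\mathbf u$ is a minimizer, then $\Delta\le(1+o(1))\Delta_C$ as $C\to\infty$.*

*Proof.* The quantity $x_ie^{-x_i}=\tau g_i>0$ does not depend on $i$. As $te^{-t}$ is injective on $(0,1]$, Lemma 1(i) gives (3).

Suppose $\Delta\le\Delta_C$, and note that $\Delta_C<1$. A nonuniform minimizer has $q_2<1/C$, so $y<\Delta$. Comparison with $\mathbf u$ gives $x_1<\sqrt C\Delta$. The function $t-\log t$ decreases before $1$ and increases after it, so (3) yields

$$\Delta-\log\Delta<\sqrt C\Delta-\log(\sqrt C\Delta).$$

This says $\Delta>\Delta_C$, a contradiction.

If $\mathbf u$ is a minimizer, Lemma 1 gives $\Delta\le1$ and

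$$\sqrt C\Delta\le\log\big(1+C(e^\Delta-1)\big)\le\log(1+2C\Delta).$$

Thus $\Delta\le\log(1+2C)/\sqrt C$. Substituting this on the right gives $\sqrt C\Delta\le(\frac12+o(1))\log C$. □

### A.3 MAIN RESULT: A FANO INEQUALITY

**Intuition.** Information is a forward KL divergence, while $x$ controls a reverse one. The two are comparable up to a slowly growing factor. Once the most probable code is set aside, the bound on $\|x\|$ absorbs that factor.

Define the nonnegative functions $f(u)=u\log u-u+1$ and $h(u)=u-1-\log u$.

**Lemma 3** (Scalar comparison). *For $0<u\le1$, $f(u)\le h(u)$. For $u\ge1$, $f(u)\le\min\{u^{1/3},1+\log u\}\,h(u)$.*

*Proof.* Both functions and their derivatives vanish at $1$, and $f''\le h''$ on $(0,1]$. This proves the first claim. For $u=e^t$ with $t\ge0$,

$$(1+t)h-f=2(e^t-1-t-t^2/2)\ge0,\qquad e^{t/3}h-f=\sum_{n\ge1}b_n\frac{(t/3)^n}{n!},$$

where $b_n=4^n-1-3n-(n-1)3^n$. We have $b_1=0$ and $b_{n+1}-4b_n=9n+(n-4)3^n$. The last expression is zero for $n=1,2,3$ and positive afterwards, so all $b_n\ge0$. □

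**Theorem 4** (Information versus imagination). *Let Assumptions 1 and 2 hold.*

*(a) Every optimal prior satisfies $I<3+\varepsilon\log(e^2C/\varepsilon)\le\varepsilon\log C+5$, with the usual convention at $\varepsilon=0$.*

*(b) Every prior satisfies $I\le\varepsilon\log C+\log(1+\Gamma)+18$.*

*(c) For every $C$ and $\alpha\in[0,1)$, some environment and encoder have $I\ge\alpha\log C-\log2$, while every optimal prior has $\varepsilon\le\alpha$. For $C\ge3$, some environment, encoder and prior have $\varepsilon=0$, $I\ge\log C-2$ and $\Gamma\le C(\log\log C)^2$.*

*Proof.* The bounds are concave in $(\varepsilon,\Gamma)$, so it suffices to prove them at a fixed context. Order the codes by decreasing $q_i$. Write $I=\sum_iI_i$, where $I_i=\mathbb E[p_i\log(p_i/a_i)]$. Then $I_1\le a_1\log(1/a_1)\le1/e$. Direct expansion gives

$$I_i=q_i\,\mathbb Ef(p_i/q_i)-q_if(a_i/q_i),\qquad q_i\,\mathbb Eh(p_i/q_i)=a_i-q_i+q_ix_i.$$

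Suppose that $\beta,\beta'\ge0$ and weights $0\le w_i\le1+\log(1/q_i)$ satisfy

$$f(u)\le\beta u+\beta'+w_ih(u)\qquad(0<u\le1/q_i,\ i\ge2). \tag{4}$$

With $d_i=(a_i-q_i)_+$, we obtain

$$I_i\le\beta a_i+\beta'q_i+w_iq_ix_i+\big[w_id_i-q_if(a_i/q_i)\big].$$

The bracket is nonpositive if $d_i=0$. Otherwise

$$q_if(a_i/q_i)=a_i\log(a_i/q_i)-d_i\ge d_i\log(d_i/q_i)-d_i,$$

so the bracket is at most $d_i\log(e^2/d_i)$. Since $\sum_id_i=\varepsilon$, concavity gives

$$I\le\frac1e+\beta+\beta'+\sum_{i\ge2}w_iq_ix_i+\varepsilon\log\frac{e^2C}{\varepsilon}. \tag{5}$$

The last term is at most $\varepsilon\log C+2$.

*Proof of (a).* By Lemma 3, (4) holds with $\beta=\beta'=0$ and $w_i=\min\{q_i^{-1/3},1+\log(1/q_i)\}$. Lemma 1 gives $x\ge0$ and $\|x\|\le\log(1/g_2)\le\log(e/q_2)$. By Cauchy–Schwarz,

$$\sum_{i\ge2}w_iq_ix_i\le\|x\|\Big(\sum_{i\ge2}q_i^{4/3}\Big)^{1/2}\le q_2^{1/6}\log(e/q_2)\le6e^{-5/6}.$$

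Finally, $1/e+6e^{-5/6}<2.98$.

*Proof of (b).* Let $M=1+\Gamma$. Take $\beta=\log M$ and $\beta'=1$. Set $w_i=1+\log\frac1{Mq_i}$ if $Mq_i\le1$, and $w_i=0$ otherwise. Inequality (4) is immediate for $u\le M$. For $M<u\le1/q_i$, Lemma 3 gives

$$f(u)=u\log M+Mf(u/M)+1-M\le u\log M+w_iMh(u/M).$$

Here $Mh(u/M)\le h(u)$, because its derivative in $M$ is $-\log(u/M)\le0$. So (4) holds.

Put $L=\log(1/\max_ig_i)$. Lemma 1(ii) gives $\|x\|\le L+\sqrt\Gamma$. Both $x_1$ and $x_2$ are at least $L-\log(1/q_2)$, so $L\le\|x\|/\sqrt2+\log(1/q_2)$. Therefore

$$\|x\|\le(2+\sqrt2)\big(\sqrt\Gamma+\log(1/q_2)\big).$$

For $i\ge2$,

$$\sqrt{\Gamma q_i}\,w_i\le\sup_{s\ge0}(1+s)e^{-s/2}=\frac2{\sqrt e},\qquad \sqrt{q_i}\,w_i\log\frac1{q_2}\le\sup_{s\ge0}(s+s^2)e^{-s/2}\le\frac2e+\frac{16}{e^2}.$$

Thus $\sum_{i\ge2}w_iq_ix_i\le\|x\|\max_{i\ge2}w_i\sqrt{q_i}<14.1$. The constants in (5) total less than $18$.

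*Proof of (c).* Let observations be independent uniform labels $J\in\{1,\dots,C\}$, and set

$$p=(1-\alpha)\mathbf u+\alpha\mathbf e_J. \tag{6}$$

Then $a=\mathbf u$, and the entropy of $p$ is at most $\log2+(1-\alpha)\log C$. Hence $I\ge\alpha\log C-\log2$. Since $g_i\ge(1-\alpha)/C$, Lemma 1(iii) gives $\varepsilon\le\delta\le\alpha$ for optimal priors.

The prior $\mathbf u$ has $\varepsilon=0$ and $\Gamma\le C\log^2(1-\alpha)$. Taking $1-\alpha=1/\log C$ proves the last claim. □

**Corollary 5** (Capacity of exact imagination). *Suppose some optimal prior has $\varepsilon=0$. Then $I<3$, and $I>0.72$ is possible with $C=16$. If also $a=\mathbf u$ almost surely, the supremum of $I$ is $(\frac12+o(1))\log^2C/\sqrt C$.*

*Proof.* The first bound is Theorem 4(a). For $C=16$, give probability $1/2$ to the observed uniform label and $1/30$ to each other code. Then $\Delta=\frac{15}{16}\log\frac{15}8-\frac1{16}\log8<0.460<\Delta_{16}$, so $\mathbf u$ is optimal. Here $I=\frac12\log\frac{64}{15}>0.72$.

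If $q=a=\mathbf u$ is optimal, Lemma 1(i) makes all $x_i$ equal to some $\Delta$. Lemma 3 bounds the information at this context by $(1+\log C)\Delta$, and Lemma 2 gives the upper bound.

For the lower bound, fix $\alpha\in(0,1)$. Use (6) with probability $\pi=\Delta_C/\log\frac1{1-\alpha}$, which is below $1$ for large $C$, and use $p=\mathbf u$ otherwise. Then $\Delta\le\Delta_C$ and $I\ge\pi(\alpha\log C-\log2)$. Let $C\to\infty$ and then $\alpha\to0$. □

### A.4 THE SHARP ERROR AT THE GAUSSIAN TARGET

**Intuition.** For Gaussian logits, the loss measures unexplained variance, while the error measures unexplained exponential moment. The best case hides only the lowest logits, which matter least after exponentiation.

Let $X\sim\mathcal N(0,1)$ have density $\phi$ and distribution function $\Phi$. For $\theta\in\mathbb R$, put $\mu_\theta=\mathbb E[X\mid X\le\theta]=-\phi(\theta)/\Phi(\theta)$. Let $c_\theta(s)=s$ for $s>\theta$ and $c_\theta(s)=\mu_\theta$ otherwise. Define

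$$v(\theta)=\mathbb E(X-c_\theta(X))^2,\qquad \Psi(v(\theta))=1-\mathbb Ee^{c_\theta(X)-1/2}=\Phi(\theta-1)-\Phi(\theta)e^{\mu_\theta-1/2}.$$

Since $v(\theta)=\min_b\mathbb E[(X-b)^2;X\le\theta]$, it increases strictly and continuously from $0$ to $1$. So $\Psi$ extends continuously to $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=1-e^{-1/2}$. It is positive on $(0,1]$ by Jensen's inequality.

**Lemma 6** (Extremal predictor). *If $Y$ is a conditional expectation of $X$, then $1-\mathbb Ee^{Y-1/2}\ge\Psi(\mathbb E(X-Y)^2)$.*

*Proof.* The endpoint cases are $Y=X$ and $Y=0$. Otherwise choose $\theta$ with $v(\theta)=\mathbb E(X-Y)^2$. Then $Y$ and $c_\theta(X)$ both have mean $0$ and variance $1-v(\theta)$.

Let $P$ be the quadratic that matches $e^s$ in value and slope at $\mu_\theta$, and in value at $\theta$. By the Hermite remainder formula, $k(s)=e^s-P(s)$ has the sign of $(s-\mu_\theta)^2(s-\theta)$. The increasing function $k''$ vanishes in $(\mu_\theta,\theta)$ by Rolle's theorem. Hence $k$ is convex on $[\theta,\infty)$, and its positive part $k_+$ is convex on $\mathbb R$. Therefore

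$$\mathbb Ek(Y)\le\mathbb Ek_+(Y)\le\mathbb Ek_+(X)=\mathbb Ek(c_\theta(X)).$$

Add $\mathbb EP(Y)=\mathbb EP(c_\theta(X))$ to both sides. □

**Theorem 7** (Loss versus error). *Under Assumption 2, consider a sequence of environments and encoders with $C\to\infty$, in which every block of logits at every step has law $\mathcal N(0,I_C)$.*

*(a) If $\mathcal L^*/C\to\sigma^2$ and the priors satisfy $\Gamma/C\to\gamma$, then $\liminf\varepsilon\ge\Psi(\sigma^2)-e\sqrt\gamma$.*

*(b) For each $\sigma^2\in(0,1]$, some such sequence, with $K$ allowed to grow, has $\mathcal L^*/C\to\sigma^2$ and $\varepsilon\to\Psi(\sigma^2)$ for optimal priors.*

*(c) If $T(K+\log|\mathcal A|)=o(C)$, optimal priors have $\varepsilon\to1-e^{-1/2}$. In probability, their largest entry tends to $1-e^{-1/2}$ and the true probability of that code tends to $0$.*

*Proof.* Let $\ell$ be the next logits, $\bar\ell$ their average, and $Y_i=\mathbb E[\ell_i\mid H]$. Put $S=\frac1C\sum_ie^{\ell_i-1/2}$, $r=\log S$ and $\bar r=\mathbb E[r\mid H]$. Then $S\to1$ in $L^2$, and $\bar\ell-\frac12\le r\le S-1$. These bounds make $r^2$ uniformly integrable, so $r$ and $\bar r$ tend to $0$ in $L^2$. We have

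$$\log p_i=\ell_i-\tfrac12-\log C-r,\qquad \log g_i=Y_i-\tfrac12-\log C-\bar r.$$

For an optimal prior, $\|x\|\le-\frac1C\sum_i\log g_i$ by Lemma 1(ii), so $\mathbb E\|x\|^2=O(\log^2C)$. Let $(X,Y)=(\ell_J,Y_J)$ for an independent uniform index $J$. Then $Y=\mathbb E[X\mid H,J]$, and (1) gives

$$\mathcal L^*/C=\mathbb E(X-Y)^2+o(1). \tag{7}$$

Let $W=\frac1C\sum_ie^{Y_i-1/2}$, so that $W\le\mathbb E[S\mid H]$. The difference $1-\delta-W=(1-\delta)(1-e^{\bar r})$ is bounded in $L^2$ and tends to $0$ in probability. It therefore tends to $0$ in $L^1$, and

$$\mathbb E\delta=1-\mathbb Ee^{Y-1/2}+o(1). \tag{8}$$

The AM–GM inequality gives $p_i\le e^{\ell_i-\bar\ell}/C$, so $\mathbb E\|a\|^2\le\mathbb E\|p\|^2\le e^2/C$. By (2) and Cauchy–Schwarz,

$$\varepsilon\ge\mathbb E\delta-e\sqrt{\Gamma/C}-O(\log C/\sqrt C). \tag{9}$$

With Lemma 1(iii), this shows that optimal priors have $\varepsilon=\mathbb E\delta+o(1)$.

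*Proof of (a).* Combine (7)–(9), Lemma 6 and the continuity of $\Psi$.

*Proof of (b).* For $\sigma^2=1$, use independent observations. Otherwise choose $\theta$ with $v(\theta)=\sigma^2$. Draw $o\sim\mathcal N(0,I_C)$. The next observation keeps the coordinates above $\theta$ and redraws the others independently from $\mathcal N(0,1)$ conditioned on $(-\infty,\theta]$. It is again standard Gaussian. All $K$ blocks use the observation as their logits, and $H$ consists of the $K$ codes of $o$.

As $K\to\infty$, code frequencies determine $\mathrm{softmax}(o)$, and hence $o$ up to its coordinate average, which has variance $1/C$. By martingale convergence, we may choose $K$ so that $\hat o=\mathbb E[o\mid H]$ satisfies $\mathbb E(\hat o_J-o_J)^2\le2/C$. Since $Y=\mathbb E[c_\theta(o_J)\mid H,J]$,

$$\mathbb E(Y-c_\theta(o_J))^2\le\mathbb E(c_\theta(\hat o_J)-c_\theta(o_J))^2\to0.$$

The limit holds because $c_\theta$ is 1-Lipschitz apart from one finite jump, and $o_J$ has a bounded density. Also $\mathbb Ee^{2Y}\le e^2$, so $e^Y$ is uniformly integrable. Thus (7) and (8) converge to $v(\theta)$ and $\Psi(v(\theta))$.

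*Proof of (c).* Gaussian integration by parts gives $\mathbb E\langle p,\ell\rangle=1-\mathbb E\|p\|^2$. Each code therefore carries

$$\mathbb E\,\mathrm{KL}(p\,\|\,\mathbf u)=\mathbb E\langle p,\ell\rangle-\mathbb E\log\Big(\tfrac1C\sum_ie^{\ell_i}\Big)\le1$$

nat about the observations. The codes are conditionally independent, so their joint information is at most $TK$. Hence $I(\ell;H)\le T(K+\log|\mathcal A|)$. The Gaussian rate–distortion bound (Cover & Thomas, 2006, Chapter 10) gives

$$\mathbb E(X-Y)^2\ge e^{-2I(\ell;H)/C}\to1.$$

So $Y\to0$ in $L^2$, and $e^Y\to1$ in $L^1$ by uniform integrability. It follows that $W\to e^{-1/2}$ and $\delta\to1-e^{-1/2}$ in $L^1$. Finally, $g_1\le a_1\le\|a\|\to0$ in probability, and Lemma 1(iii) completes the proof. □

**Proposition 8** (Ninety-six codes). *If $\ell\sim\mathcal N(0,I_{96})$ is independent of $H$, then $a=\mathbf u$ and every optimal prior has $\max_iq_i>0.32$.*

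*Proof.* By symmetry, $a=\mathbf u$ and $g_i=e^{-\Delta}/96$. Here $\Delta=F(1)$, where $F(b)=\mathbb E\log(\frac1{96}\sum_ie^{b\ell_i})$. Integration by parts and AM–GM, as above, give $b(1-e^{2b^2}/96)\le F'(b)\le b$. Hence $0.483\le\Delta\le0.5$.

Lemma 1(ii) gives $\|x\|\le4.148<\sqrt{96}\,\Delta$, so $\mathbf u$ is not optimal. Thus (3) holds, with $y\le4.148/\sqrt{95}<0.426$. Normalization gives

$$96q_1\ge96-95e^{y-0.483},\qquad x_1\ge0.483+\log(96q_1).$$

Applying these inequalities and then (3) three times yields:

| Given $y\le$ | $96q_1\ge$ | $x_1\ge$ | Hence $y\le$ |
|---|---|---|---|
| 0.426 | 6.26 | 2.31 | 0.315 |
| 0.315 | 15.69 | 3.23 | 0.149 |
| 0.149 | 27.97 | 3.81 | 0.093 |

The last bound gives $96q_1\ge31.6$. □

### A.5 CONDENSATION CAN REVERSE A DECISION

**Intuition.** A tiny change in the mean logits decides which code receives the deficit. When many blocks then show that code, a correct reward model reads it as strong evidence for an event that almost never happens.

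**Proposition 9** (Almost maximal regret). *For each $\eta\in(0,\frac14]$, $K=\lceil72/\eta\rceil$ and all sufficiently large $C$, there are a two-step, two-action task with returns in $[0,1]$ and an encoder with the following properties. Replay actions are uniform, and the reward head is the exact conditional mean.*

*(i) The logits have law $\mathcal N(0,I_{KC})$ at both steps, so both flattened and per-distribution population SIGReg vanish.*

*(ii) With optimal log-MSE priors, the best policy in imagination has real return at most $\eta$.*

*(iii) With priors minimizing $\mathbb E\,\mathrm{KL}(p\|q)$, the best policy in imagination attains the optimal real return, $1-\eta$.*

*Proof.* The encoder uses the observation as its logits. The first observation is standard Gaussian in $\mathbb R^{KC}$ and has no effect on what follows. After action $A\in\{+1,-1\}$, the second observation $o$ has density

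$$1+\frac{A\eta}K\sum_{k=1}^K\mathrm{sign}\big(o^{(k)}_1-o^{(k)}_2\big)$$

relative to the standard Gaussian. Averaging over $A$ proves (i).

The only reward comes at the second step and ignores the second action. It is $1-\eta$ if $A=-1$. If $A=+1$, it is the indicator of $V>1/6$, where $V=\frac1K\sum_ko_1^{(k)}$. By Chebyshev's inequality, the real value of $+1$ is at most $72/K\le\eta$.

(ii) Given $A=+1$, each block has mean $b(\mathbf e_1-\mathbf e_2)$, with $b>0$ independent of $C$. Its expected log-sum-exp keeps the Gaussian value, because the perturbation is antisymmetric under swapping the first two coordinates of every block. So $g$ has its unique maximum at code $1$, with $g_1=O(1/C)$ and $\delta\to\kappa:=1-e^{-1/2}$. Lemma 1 gives $q_1\to\kappa$. The number $N$ of imagined blocks showing code $1$ therefore converges in law to $\mathrm{Binomial}(K,\kappa)$.

Under the unperturbed Gaussian, blocks are independent given their codes. A block with code $j$ has relative density $Cp_j=e^{\ell_j-1/2}/S$. By Scheffé's lemma, this differs from $e^{\ell_j-1/2}$ by $o(1)$ in $L^1$, at a rate independent of $j$. Given any codes, $V$ is thus within $o(1)$ in total variation of $\mathcal N(N/K,1/K)$.

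The perturbation multiplies conditional probabilities by at most $(1+\eta)/(1-\eta)\le2$. By Chebyshev's inequality, the imagined value of $+1$ is at least

$$1-\frac{2\cdot(5/4)}{K(\kappa-1/6)^2}-o(1)\ge1-\frac{49}K-o(1)>1-\eta .$$

So imagination selects $+1$.

(iii) The KL-optimal prior of each block is its true marginal, which is at most $(1+\eta/K)\mathbf u$. The product prior is therefore at most $e^\eta$ times the uniform law. The real joint law of the codes is at least $1-\eta$ times the uniform law. Hence the imagined value of $+1$ is at most $\eta e^\eta/(1-\eta)<1-\eta$, and imagination selects $-1$. □

### A.6 COMPLEMENTS

**Remark 1** (Local minima). For constant $g$ and $\Delta<1$, the uniform prior is a strict local minimum, so gradient descent may stay there. This can fail once $g$ is uneven. The relations $x_i=\tau q_i$ and $x_2\le1$ hold at every local minimum. They give $\tau\le1/g_{(2)}$, where $g_{(2)}$ is the second largest entry of $g$. Labeling codes by decreasing $q_i$, we get

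$$\mathrm{TV}(q,g+\delta\mathbf e_1)\le\tau\sum_{i\ge2}q_i^2\le e^2\|g\|^2/g_{(2)}.$$

Suppose the conditional mean logits $Y_i$ are independent $\mathcal N(0,s^2)$ for a fixed $s>0$. Then

$$\frac{\|g\|^2}{g_{(2)}}\le e^{-Y_{(2)}}\,\frac{\sum_ie^{2Y_i}}{\sum_ie^{Y_i}}\to0$$

in probability, so every local minimum condenses.

**Remark 2** (A repair). Write $t_i=\log p_i-\log q_i$, and replace $t_i^2$ by $2(e^{t_i}-1-t_i)$. The two agree to second order. The replacement is twice the Itakura–Saito divergence, a Bregman loss, so its population minimizer is $q=a$ (Banerjee et al., 2005). Like forward KL, it permits $\varepsilon=0$ with $I$ arbitrarily close to $\log C$.

**Remark 3** (Scope). Theorem 4 limits fresh information in one block. It does not limit information that is predictable from the context. Its additive constants are not optimized, and at $C=96$ the only informative upper bound is the first inequality of part (a). Theorem 7 assumes exactly Gaussian logits, which is stronger than a small SIGReg value. The encoder in Proposition 9 is prescribed and is not claimed to minimize the full training objective. The LeDreamer paper reports higher Atari returns with log-MSE than with KL. Our results do not contradict that finding, since in those experiments the loss also shapes the encoder and the optimization path.
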